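\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\scp}[2]{\langle #1,#2\rangle}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\MAA}{\mathcal{M}_{\cA\cA}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}

\title{Sharp Conditioning Bounds for Tikhonov Functionals with Randomly
Weighted Sparsity Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
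\maketitle

\begin{abstract}
Tikhonov functionals on $\ell^2$ with a weighted $\ell^1$ penalty are studied
for an arbitrary bounded linear operator $K$. Operator and data are fixed, and
the weights are drawn independently from a truncated exponential law on
$[\alpha,(1+\sigma)\alpha]$, $0<\sigma\le1$. Let $\alpha R$ bound the minimal
value for the constant weight $\alpha$, and let
$\kappa\ge\max\{2,\norm{K}^2R/\alpha\}$. With probability at least $1-\eta$,
the functional is shown to grow quadratically on the $\ell^1$ ball of radius
$4R$, with a constant of order $\eta\sigma\alpha/(R\log\kappa)$. No injectivity
is assumed and no dimension enters. For large $\kappa$, the corresponding tail
bound is optimal up to an absolute factor among all ways of drawing weights
from this interval. We also bound the expected size and condition of the
semismooth Newton system at the minimizer, the radius of one-step convergence
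of Newton's method, and the cost of computing the minimizer exactly. For
constant weights, the Newton matrix can be exponentially ill conditioned even
when the data are random.
\end{abstract}

\section{Introduction}

The subject of this article is the problem
\begin{equation}\label{eq:main}
  \text{Minimize}\quad
  \Psi_w(u)=\frac12\norm{Ku-f}_\cH^2+\sum_{k=1}^\infty w_k|u_k|
  \quad\text{over }u\in\ell^2 .
\end{equation}
The operator $K$ maps $\ell^2$ linearly and boundedly into a real Hilbert space
$\cH$, the data $f$ lie in $\cH$, and the weights $w_k$ are positive and
bounded away from zero. We do not require $K$ to be injective.

Every minimizer $\bar u$ of \eqref{eq:main} has a finite support $\cA$, and
much of the theory rests on this fact. Iterated soft-thresholding \cite{DDD}
converges linearly \cite{BL}, even for arbitrary $K$ \cite{GRV}. For injective
$K$, Griesse and Lorenz \cite{GL} proved local superlinear convergence of a
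semismooth Newton method. Globalized versions were given in \cite{MU,HR}. The
constants in such results, and in stability estimates \cite{BBH}, depend on
quantities which are not known beforehand: the smallest eigenvalue of the
block $\MAA$ of $K^*K$, the slack in the optimality conditions, or a Hoffman
constant \cite{BNPS}. A priori guarantees have needed structure, such as a
restricted isometry property \cite{FJL}, which ill-posed problems usually
lack. Griesse and Lorenz leave the size of their region of convergence open,
and they report as a numerical observation that their Newton systems are small
and well conditioned.

Quadratic Tikhonov regularization has no such difficulty. For every operator,
the penalty $\frac\alpha2\norm{u}^2$ gives a condition number of at most
$1+\norm{K}^2/\alpha$, and a data error $\delta$ moves the minimizer by at most
$\delta/(2\sqrt\alpha)$. One would like to know whether the $\ell^1$ penalty
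regularizes in this quantitative sense too.

We show that it does, up to one logarithm, if the weights are slightly
randomized. Let $\alpha R$ bound the minimal value of \eqref{eq:main} for the
constant weight $\alpha$, and let $\kappa\ge\max\{1,\norm{K}^2R/\alpha\}$. For
fixed $K$ and $f$, draw the weights independently from the truncated
exponential law on $[\alpha,(1+\sigma)\alpha]$, $0<\sigma\le1$, which is
specified in \eqref{eq:tuned}. Then, with probability at least $1-\eta$,
\begin{equation}\label{eq:intro1}
  \Psi_w(u)-\Psi_w(\bar u)\ge
  \frac{\eta\,\sigma\,\alpha}{32R\log(1+32\kappa)}\,\norm{u-\bar u}^2
  \quad\text{whenever }\norm{u}_1\le4R
\end{equation}
(Theorem~\ref{thm:growth}). In addition (Theorem~\ref{thm:trace}),
\begin{equation}\label{eq:intro2}
  \EE\,\tr\MAA^{-1}\le\frac{4R\log(1+32\kappa)}{\sigma\alpha}.
\end{equation}
For $\kappa\ge160$, no law on weights in this interval, independent or not,
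improves the tail bound behind \eqref{eq:intro1} or the bound
\eqref{eq:intro2} by more than an absolute factor (Theorem~\ref{thm:lower}).

These estimates have the following consequences for the randomly weighted
problem. We state them for fixed $\norm{K}$, $R$, $\sigma$ and $\eta$, and
omit logarithms.
\begin{itemize}
\item A data error $\delta\le2\sqrt{\alpha R}$ moves the minimizer by
  $O(\delta/\sqrt\alpha)$.
\item If the singular values of $K$ decay like $j^{-p}$, the expected size of
  the support is $O(\alpha^{-1/(2p+1)})$. No relation between $K$ and the
  basis is needed.
\item Iterated soft-thresholding converges with a factor $1-c\alpha$ per step.
\item One semismooth Newton step returns $\bar u$ from every point within
  distance $c\alpha^2$, for a suitable thresholding parameter.
\item The exact minimizer is found, in expectation, by $O(\alpha^{-1/2})$
  thresholding steps and fewer than two Newton steps.
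\end{itemize}
Randomization cannot be dropped. For constant weights no bounds of the form
\eqref{eq:intro1} or \eqref{eq:intro2} exist, and noise in the data does not
restore them.

Random weights were used for variable selection by Meinshausen and B\"uhlmann
\cite{MB}. That generic linear perturbations make minimization problems well
posed goes back to Stegall \cite{St} and, in the discrete case, to the
isolation lemma \cite{MVV}. The closest quantitative results known to us belong
to smoothed analysis \cite{ST}. They concern the length of the lasso path
\cite{LS} and linear rates for matrix games \cite{AS}; see also \cite{BCH} for
the condition of the lasso with a random matrix. There, all entries of a
finite matrix are random and the bounds depend on its dimensions. Such a
perturbation has no counterpart among bounded operators on $\ell^2$. Our
weights are the right-hand sides of the dual constraints, and random
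right-hand sides were used for the simplex method in \cite{KS}. Quadratic
growth can also be enforced by adding a quadratic penalty \cite{JLS}, but then
the bound on the support is lost (Section~\ref{sec:constant}).

The proof of \eqref{eq:intro1} borrows three ideas. The first is the contact
set argument of Aleksandrov and Jensen \cite[Lemma~A.3]{CIL}. The second is
that an exponential density changes little under a shift of small $\ell^1$
norm, as used in \cite{KV,BH}. The third is to reach a solution by adding
violated constraints, as in \cite{Cl}. We turn the last one into a counting
argument which removes the dimension.

Section~\ref{sec:opt} collects deterministic consequences of the optimality
conditions. The two main estimates are proved in Section~\ref{sec:random} and
applied to algorithms in Section~\ref{sec:ssn}. Section~\ref{sec:examples}
contains the lower bounds.

\paragraph{Notation.}
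We write $\norm{\cdot}_1$ for the norm of $\ell^1$, and $\norm{\cdot}$ for
Hilbert space norms and operator norms. The sequence $|u|$ has entries $|u_k|$,
and $|S|$ is the cardinality of a set $S$. The space $\R^N$ is identified with
the first $N$ coordinates of $\ell^2$, and finite matrices are extended by zero
columns. For finite $\cA\subset\N$, the matrix $\MAA$ consists of the entries of
$K^*K$ with both indices in $\cA$. If $\cA$ is empty, we set
$\tr\MAA^{-1}=0$. The functional with all weights equal to $\alpha$ is
$\Psi_\alpha$.

\section{Optimality Conditions}\label{sec:opt}

The functional $\Psi_w$ is convex, lower semicontinuous and coercive, so it
has minimizers. By subgradient calculus, see \cite[Section~2]{GL}, $\bar u$ is
a minimizer if and only if $g=K^*(f-K\bar u)$ satisfies
\begin{equation}\label{eq:kkt}
  |g_k|\le w_k\quad\text{and}\quad g_k\bar u_k=w_k|\bar u_k|
  \qquad\text{for all }k.
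\end{equation}
Our estimates see $K$ and $f$ only through the following numbers.

\begin{definition}\label{def:const}
Throughout, $\alpha$, $L$ and $R$ are positive numbers with
\[
  \norm{K}^2\le L,\qquad \min\Psi_\alpha\le\alpha R,\qquad
  \kappa:=LR/\alpha\ge1 .
\]
Weights are called \emph{admissible} if $\alpha/2\le w_k\le2\alpha$ for all $k$.
\end{definition}

\begin{remark}
If $\norm{Ku^\dagger-f}\le\delta$, one may take
$R=\norm{u^\dagger}_1+\delta^2/(2\alpha)$. For $u^\dagger\in\ell^1$ and the
usual parameter choices, $R$ therefore stays bounded as $\alpha\to0$.
\end{remark}

\begin{proposition}\label{prop:basic}
Let $w$ be admissible and let $\bar u$ be a minimizer of $\Psi_w$.
\begin{enumerate}
\item[(i)] The sequence $g=g(w)$ is the same for all minimizers, and
\begin{equation}\label{eq:identity}
  \Psi_w(u)-\Psi_w(\bar u)
  =\frac12\norm{K(u-\bar u)}^2+\sum_k\bigl(w_k|u_k|-g_ku_k\bigr),
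\end{equation}
where every term on the right is nonnegative.
\item[(ii)] We have $\Psi_w(\bar u)\le2\alpha R$ and $\norm{\bar u}_1\le4R$.
If all $w_k\ge\alpha$, then $\norm{\bar u}_1\le2R$.
\item[(iii)] The set $\cN(w)=\{k:|g_k(w)|\ge\alpha/2\}$ contains the support of
$\bar u$ and has at most $16\kappa$ elements.
\end{enumerate}
\end{proposition}

\begin{proof}
Expanding the square and using \eqref{eq:kkt} gives \eqref{eq:identity}. It
shows that all minimizers have the same image under $K$, hence the same $g$.
Part (ii) follows from $\Psi_w\le2\Psi_\alpha$. It implies
$\norm{g}^2\le L\norm{f-K\bar u}^2\le4L\alpha R=4\kappa\alpha^2$, and together
with \eqref{eq:kkt} this gives (iii).
\end{proof}

Next we examine the influence of a single weight.

\begin{definition}
Let $u^{(k)}$ minimize $\Psi_w$ subject to $u_k=0$, and put
$g^{(k)}=K^*(f-Ku^{(k)})$. The \emph{critical weight} of the index $k$ is
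$\tau_k=|g^{(k)}_k|$. The \emph{margin} of the problem is
$m=\inf_k|w_k-\tau_k|$.
\end{definition}

As before, $g^{(k)}$ is unique, and the pair $(u^{(k)},g^{(k)})$ satisfies
\eqref{eq:kkt} at all indices other than $k$. Note that $\tau_k$ does not depend
on $w_k$.

\begin{lemma}\label{lem:critical}
Let $w$ be admissible and let $\bar u$ be a minimizer. Then
$|g_k|=\min\{w_k,\tau_k\}$, so that $\cN(w)=\{k:\tau_k\ge\alpha/2\}$. If
$w_k>\tau_k$, then $\bar u_k=0$. If $w_k<\tau_k$, then
$|\bar u_k|\ge(\tau_k-w_k)/L$.
\end{lemma}

\begin{proof}
If $w_k\ge\tau_k$, then $u^{(k)}$ satisfies all of \eqref{eq:kkt}. Hence
$|g_k|=\tau_k$, and $w_k>\tau_k$ forces $\bar u_k=0$.

Now let $w_k<\tau_k$. Put $h=\bar u-u^{(k)}$ and
$e=|g^{(k)}_k-g_k|\ge\tau_k-w_k$. For $j\ne k$, condition \eqref{eq:kkt} gives
$(g^{(k)}_j-g_j)h_j\le0$. Since $g^{(k)}-g=K^*Kh$, we obtain
\[
  e^2\le L\norm{Kh}^2=L\scp{g^{(k)}-g}{h}\le L\,e\,|\bar u_k| .
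\]
Thus $|\bar u_k|\ge e/L>0$, and consequently $|g_k|=w_k$.
\end{proof}

The following lemma deals with changes of several weights. It will allow us to
replace the dimension by $16\kappa$.

\begin{lemma}\label{lem:count}
Let $y$ and $z$ be admissible. For a finite set $S$, let $y^S$ agree with $z$ on
$S$ and with $y$ elsewhere. Then at most $(16\kappa)^j$ sets $S$ with $|S|=j$
satisfy $S\subset\cN(y^S)$.
\end{lemma}

\begin{proof}
Let $S\subset\cN(y^S)$ and $S'\subsetneq S$. We claim that $S\setminus S'$ meets
$\cN(y^{S'})$. If it did not, a minimizer for $y^{S'}$ would vanish on
$S\setminus S'$ and have $|g_k|<\alpha/2\le z_k$ there. It would then satisfy
\eqref{eq:kkt} for $y^S$ as well. This gives $\cN(y^{S'})=\cN(y^S)\supset S$, a
contradiction.

Hence $S$ can be built from the empty set in $j$ steps, each of which adds an
element of $\cN(y^{S'})$ to the current set $S'$. Every step offers at most
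$16\kappa$ choices.
\end{proof}

\begin{remark}\label{rem:sections}
Once $\R^N$ contains a minimizer of $\Psi_\alpha$, all results of this section
hold with the same constants for the restriction of \eqref{eq:main} to $\R^N$.
For each $w$, the quantities $K\bar u$ and $\tau_k$, and $\bar u$ if it is
unique, agree with those of the restricted problem for large $N$. In
particular they depend measurably on $w$.
\end{remark}

\section{Conditioning with Random Weights}\label{sec:random}

\subsection{The law of the weights}

\begin{definition}\label{def:law}
Let $0<\sigma\le1$, $\bar\alpha=(1+\sigma)\alpha$ and $\lambda\ge0$. Define
$\rho(t)=ce^{\lambda t}$ for all $t\in\R$, where $c$ is chosen such that
$\int_\alpha^{\bar\alpha}\rho\,dt=1$. In Sections~\ref{sec:random} and
\ref{sec:ssn}, $K$ and $f$ are fixed and the $w_k$ are independent with density
$\rho$ on $[\alpha,\bar\alpha]$. We put
\[
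  \Lambda=\lambda+32\kappa\,\rho(\alpha),\qquad \chi=LR\Lambda .
\]
\end{definition}

The number $\chi$ will act as a condition number. The uniform law,
$\lambda=0$, has $\chi=32\kappa^2/\sigma$. The law meant in the introduction is
\begin{equation}\label{eq:tuned}
  \lambda=\frac{\log(1+32\kappa)}{\sigma\alpha},
  \qquad\text{for which}\qquad
  \Lambda=2\lambda,\quad \chi=\frac{2\kappa\log(1+32\kappa)}{\sigma}.
\end{equation}
For every $\lambda\ge0$ we have
\begin{equation}\label{eq:Lambda}
  \rho\le\Lambda\ \text{ on }[\alpha,\bar\alpha],\qquad
  \Lambda\ge2/\alpha,\qquad \chi\ge2\kappa .
\end{equation}
Indeed, integrating $\rho'=\lambda\rho$ gives
$\rho(\bar\alpha)=\lambda+\rho(\alpha)\le\Lambda$. If $\lambda<2/\alpha$, then
$\rho(\alpha)\ge e^{-2}\rho(\bar\alpha)\ge e^{-2}/\alpha$, and $32e^{-2}>2$.

Random weights do not affect the regularizing property of \eqref{eq:main}. This
is shown in the appendix, where nonconstant base weights are also treated.

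\subsection{Quadratic growth}

We want to show that most weights produce quadratic growth. The idea is to
\emph{subtract} a small quadratic term from the functional. A global minimizer
of the resulting nonconvex problem minimizes the original functional for
slightly smaller weights, and it does so with quadratic growth. The passage to
the smaller weights expands volume and hardly changes the density.

This step needs no convexity. For $w\in\R^N$ we write
$\varrho(w)=\prod_{k\le N}\rho(w_k)$, and we put $Q=[\alpha,\bar\alpha]^N$.

\begin{proposition}\label{prop:contact}
Let $X$ be a nonempty compact metric space, and let $G:X\to\R$ and
$\phi:X\to[0,\infty)^N$ be continuous. Let $\beta,d>0$ satisfy
$\beta\norm{\phi(x)}_1\le d$ on $X$. Then there is a compact set
$\Gamma\subset[\alpha-d,\bar\alpha]^N$ with
\[
  \int_\Gamma\varrho(w)\,dw\ge e^{-\lambda d}
\]
and the following property. For each $w\in\Gamma$ there is $\hat x\in X$ such
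that $\phi_k(\hat x)>0$ whenever $w_k<\alpha$, and
\begin{equation}\label{eq:contact}
  G(x)+\scp{w}{\phi(x)}\ge G(\hat x)+\scp{w}{\phi(\hat x)}
  +\frac\beta2\norm{\phi(x)-\phi(\hat x)}^2\quad\text{for all }x\in X.
\end{equation}
\end{proposition}

\begin{proof}
Consider all pairs $(y,\hat x)\in Q\times X$ in which $\hat x$ minimizes
\[
  G(x)+\scp{y}{\phi(x)}-\frac\beta2\norm{\phi(x)}^2\quad\text{over }X .
\]
They form a compact set, and every $y\in Q$ occurs. Let $\Gamma$ be the set of
all $w=y-\beta\phi(\hat x)$. It is compact and lies in
$[\alpha-d,\bar\alpha]^N$, and $w_k<\alpha$ implies $\phi_k(\hat x)>0$.
Inserting $y=w+\beta\phi(\hat x)$ into the minimality of $\hat x$ gives
\eqref{eq:contact}.

For two pairs $(y,\hat x)$ and $(y',\hat x')$, the sum of the two minimality
inequalities is $\scp{y-y'}{\phi(\hat x)-\phi(\hat x')}\le0$. Therefore
$\scp{w-w'}{y-y'}\ge\norm{y-y'}^2$, and so $\norm{y-y'}\le\norm{w-w'}$. Thus
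$Y:w\mapsto y$ is a well-defined $1$-Lipschitz map of $\Gamma$ onto $Q$. Such a
map does not increase Lebesgue measure. Hence every Borel set $E\subset Q$ has
at most the measure of $Y^{-1}(E)$, and
\[
  1=\int_Q\varrho(y)\,dy\le\int_\Gamma\varrho(Y(w))\,dw .
\]
Finally,
$\varrho(Y(w))=\varrho(w)\,e^{\lambda\beta\norm{\phi(\hat x)}_1}
\le e^{\lambda d}\varrho(w)$.
\end{proof}

\begin{remark}
Only the part of $\Gamma$ inside $Q$ counts as probability. The integral over
the rest is at most $(1+d\rho(\alpha))^N-1$. With
$\lambda=\log(1+N)/(\sigma\alpha)$, it follows that \eqref{eq:contact} holds for
some $\hat x$ with probability at least $1-3\lambda d$. This covers nonlinear
forward operators and discrete total variation, with growth measured in
$\phi$, but the bound depends on $N$.
\end{remark}

For problem \eqref{eq:main}, the dependence on $N$ can be removed.

\begin{theorem}\label{thm:growth}
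Let $\mu>0$. With probability at least $1-16\Lambda R\mu$, the functional
$\Psi_w$ has a minimizer $\bar u$ such that
\begin{equation}\label{eq:growth}
  \Psi_w(u)-\Psi_w(\bar u)\ge\mu\norm{u-\bar u}^2
  \quad\text{whenever }\norm{u}_1\le4R .
\end{equation}
\end{theorem}

\begin{proof}
Put $\beta=4\mu$ and $d=16R\mu$. We may assume $\Lambda d<1$, so that
$d\le\alpha/2$ by \eqref{eq:Lambda}. We first restrict the problem to $\R^N$,
with $N$ as in Remark~\ref{rem:sections}. Apply Proposition~\ref{prop:contact}
to
\[
  X=\{u\in\R^N:\norm{u}_1\le4R\},\qquad G(u)=\tfrac12\norm{Ku-f}^2,\qquad
  \phi(u)=|u| .
\]

\emph{Step 1: weights in $\Gamma$ give growth.}
Let $w\in\Gamma$, with associated point $\hat u$. Since $w$ is admissible, all
minimizers of $\Psi_w$ lie in $X$. By \eqref{eq:contact}, $\hat u$ is one of
them. For $u\in X$ put $D=\Psi_w(u)-\Psi_w(\hat u)$. An index with
$u_k\hat u_k<0$ contributes $2w_k|u_k|\ge\alpha|u_k|$ to \eqref{eq:identity}.
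With \eqref{eq:contact} and $|\hat u_k|\le4R$ we find
\[
  \norm{u-\hat u}^2
  =\bigl\||u|-|\hat u|\bigr\|^2+4\sum_{u_k\hat u_k<0}|u_k||\hat u_k|
  \le\frac{D}{2\mu}+\frac{16R}{\alpha}D\le\frac D\mu .
\]
The last inequality holds because $d\le\alpha/2$.

\emph{Step 2: little of $\Gamma$ lies outside $Q$.}
For $S\subset\{1,\dots,N\}$, let $\Gamma_S$ consist of those $w\in\Gamma$ with
$\{k:w_k<\alpha\}=S$. For $w\in\Gamma_S$ the minimizer $\hat u$ is nonzero on
$S$, so $S\subset\cN(w)$. Put
\[
  q=\int_{\alpha-d}^\alpha\rho(t)\,dt\le d\rho(\alpha).
\]
Let $y$ and $z$ be random vectors whose entries are all independent, where
$y_k$ has density $\rho$ on $[\alpha,\bar\alpha]$ and $z_k$ has density $\rho/q$
on $[\alpha-d,\alpha)$. The vector $y^S$ has density $q^{-|S|}\varrho$ on a box
containing $\Gamma_S$. Hence
\[
  \int_{\Gamma_S}\varrho\,dw=q^{|S|}\,\PP(y^S\in\Gamma_S)
  \le q^{|S|}\,\PP\bigl(S\subset\cN(y^S)\bigr).
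\]
We sum over $S\ne\emptyset$ and apply Lemma~\ref{lem:count} to each realization
of $(y,z)$. Since $16\kappa q\le\Lambda d/2<1/2$, this gives
\[
  \int_{\Gamma\setminus Q}\varrho\,dw\le\sum_{j\ge1}(16\kappa q)^j
  \le32\kappa\rho(\alpha)d .
\]
The event $E_N=\{(w_1,\dots,w_N)\in\Gamma\}$ therefore has probability at least
$e^{-\lambda d}-32\kappa\rho(\alpha)d\ge1-\Lambda d$.

\emph{Step 3: passage to $\ell^2$.}
With probability at least $1-\Lambda d$, infinitely many of the events $E_N$
occur. Fix such weights and a minimizer $\bar u$ of $\Psi_w$ on $\ell^2$. It is
finitely supported, so it also minimizes over $\R^N$ for large $N$. If $E_N$
occurs for such an $N$, Step~1 shows $\bar u=\hat u$. Hence \eqref{eq:growth}
holds for all finitely supported $u$. The general case follows by truncating
$u$, because $\Psi_w$ is continuous on $\ell^1$.
\end{proof}

For the law \eqref{eq:tuned} and $\mu=\eta/(16\Lambda R)$, this is
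\eqref{eq:intro1}. Since $w_k\ge\alpha$, Proposition~\ref{prop:basic}(ii) shows
that the ball in \eqref{eq:growth} contains a large sublevel set:
\begin{equation}\label{eq:level}
  \Psi_w(u)-\Psi_w(\bar u)\le2\alpha R\quad\Longrightarrow\quad
  \norm{u}_1\le4R .
\end{equation}

\begin{corollary}\label{cor:stable}
Suppose that the weights lie in $[\alpha,\bar\alpha]$ and that
\eqref{eq:growth} holds.
\begin{enumerate}
\item[(i)] The minimizer is unique, and on its support $\cA$ all eigenvalues of
$\MAA$ are at least $2\mu$.
\item[(ii)] For every $\tilde f$ with
$\delta=\norm{\tilde f-f}\le2\sqrt{\alpha R}$, every minimizer $\tilde u$ for the
data $\tilde f$ and the same weights satisfies
$\norm{\tilde u-\bar u}\le\delta/\sqrt{2\mu}$.
\end{enumerate}
For random weights, the minimizer is almost surely unique and $\MAA$ is almost
surely invertible.
\end{corollary}

\begin{proof}
Uniqueness follows from \eqref{eq:level} and \eqref{eq:growth}. For small $h$
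supported in $\cA$ we have $\norm{\bar u+h}_1\le4R$, and \eqref{eq:identity}
gives $\Psi_w(\bar u+h)-\Psi_w(\bar u)=\frac12\norm{Kh}^2$. This proves (i).

For (ii), let $\tilde\Psi_w$ be the functional with data $\tilde f$, and put
$h=\tilde u-\bar u$. The identity \eqref{eq:identity} for $\tilde\Psi_w$ gives
$\tilde\Psi_w(\bar u)-\tilde\Psi_w(\tilde u)\ge\frac12\norm{Kh}^2$. Therefore
\[
  \Psi_w(\tilde u)-\Psi_w(\bar u)
  \le\scp{\tilde f-f}{Kh}-\tfrac12\norm{Kh}^2\le\tfrac12\delta^2\le2\alpha R,
\]
and \eqref{eq:level} and \eqref{eq:growth} apply. The last assertion follows
from Theorem~\ref{thm:growth} as $\mu\to0$.
\end{proof}

Note that the perturbation $\tilde f$ may be chosen with knowledge of the
weights.

\subsection{The active system}

From now on $\cA$ denotes the support of $\bar u$. We first show that the margin
is rarely small.

\begin{proposition}\label{prop:margin}
For all $t>0$ we have $\PP(m<t)\le32\kappa\Lambda t$.
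\end{proposition}

\begin{proof}
By \eqref{eq:Lambda} we may assume $t\le\alpha/2$. Then $|w_k-\tau_k|<t$ requires
$\tau_k\ge\alpha/2$. The weight $w_k$ is independent of $\tau_k$ and has density
at most $\Lambda$. Hence
\[
  \PP(|w_k-\tau_k|<t)\le2t\Lambda\,\PP(\tau_k\ge\alpha/2).
\]
By Lemma~\ref{lem:critical}, the sum over $k$ is at most
$2t\Lambda\,\EE|\cN(w)|\le32\kappa\Lambda t$.
\end{proof}

Corollary~\ref{cor:stable} controls the largest eigenvalue of $\MAA^{-1}$. A
bound of the same order holds for the sum of all its eigenvalues.

\begin{theorem}\label{thm:trace}
We have $\EE\,\tr\MAA^{-1}\le2\Lambda R$. In particular,
$\EE\bigl[\norm{\MAA}\,\norm{\MAA^{-1}}\bigr]\le2\chi$.
\end{theorem}

\begin{proof}
Let $H_k=(\MAA^{-1})_{kk}$ for $k\in\cA$, and $H_k=0$ otherwise. Fix $k$ and all
weights except $w_k=t>0$. The minimal value of $\Psi_w$ is a concave and
nondecreasing function of $t$, and $|\bar u_k|$ is a supergradient for every
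minimizer $\bar u$. Let $\varphi\ge0$ be the right derivative of this function.
It is nonincreasing and right continuous. By Proposition~\ref{prop:basic} and
Lemma~\ref{lem:critical}, $\varphi(\alpha)\le2R$, and $\varphi(\alpha)=0$ if
$\tau_k<\alpha$.

Almost surely $\MAA$ is invertible and $m>0$. With $s=\sgn\bar u$, the formula
\begin{equation}\label{eq:newton}
  u_\cA=\MAA^{-1}(K^*f-sw)_\cA,\qquad u_j=0\ \text{ for }j\notin\cA,
\end{equation}
then continues to satisfy \eqref{eq:kkt} under small changes of $w_k$. Indeed,
the signs on $\cA$ persist, and outside $\cA$ we have $w_j-|g_j|\ge m$. Thus
$|u_k|$ is locally a continuous choice of supergradients, and
\[
  \varphi(w_k)=|\bar u_k|,\qquad -\varphi'(w_k)=H_k\qquad\text{almost surely.}
\]
Integration by parts, with $\rho'=\lambda\rho$, gives
\[
  \int_\alpha^{\bar\alpha}(-\varphi')\rho\,dt
  \le\int_{(\alpha,\bar\alpha]}\rho\,d(-\varphi)
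  \le\rho(\alpha)\varphi(\alpha)+\lambda\int_\alpha^{\bar\alpha}\varphi\rho\,dt .
\]
Averaging over the other weights, we get
\[
  \EE H_k\le2R\rho(\alpha)\,\PP(\tau_k\ge\alpha)+\lambda\,\EE|\bar u_k| .
\]
The sum over $k$ is at most $2R\,(16\kappa\rho(\alpha)+\lambda)\le2\Lambda R$.
The second claim follows from $\norm{\MAA}\le L$.
\end{proof}

An ill-posed operator has no large, well conditioned sets of columns. The
trace bound therefore limits the size of $\cA$. Let
$a_j=\inf\{\norm{K-F}:\operatorname{rank}F<j\}$. For compact $K$, these are the
singular values.

\begin{corollary}\label{cor:size}
We have $\EE\sum_{j\le|\cA|}a_j^{-2}\le2\Lambda R$. In particular, for $p>0$,
\begin{align*}
  a_j\le Cj^{-p}\text{ for all }j
    &\quad\Longrightarrow\quad
    \EE|\cA|\le\bigl(2(2p+1)C^2\Lambda R\bigr)^{1/(2p+1)},\\
  a_j\le Ce^{-pj}\text{ for all }j
    &\quad\Longrightarrow\quad
    \EE|\cA|\le\frac1{2p}\log\bigl(1+2C^2\Lambda R\bigr).
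\end{align*}
\end{corollary}

\begin{proof}
The $j$th largest eigenvalue of $\MAA$ is at most $a_j^2$, which gives the first
claim. The others follow from Jensen's inequality, since
$\sum_{j\le n}j^{2p}\ge n^{2p+1}/(2p+1)$ and
$\sum_{j\le n}e^{2pj}\ge e^{2pn}-1$.
\end{proof}

\section{Semismooth Newton Method}\label{sec:ssn}

We turn to algorithms. Throughout this section $0<\eta<1$ and
\[
  \mu=\frac{\eta}{16\Lambda R}=\frac{\eta L}{16\chi},
\]
so that \eqref{eq:growth} holds with probability at least $1-\eta$. As in the
analysis of \cite{GL}, operations on sequences are assumed to be exact.

\subsection{The radius of convergence}

In its active set form, a step of the method of \cite{GL} with parameter
$\gamma>0$ is as follows. Given $u$, compute $z=u+\gamma K^*(f-Ku)$. Set
$s_k=\sgn z_k$ if $|z_k|>\gamma w_k$, and $s_k=0$ otherwise. The next iterate is
given by \eqref{eq:newton}, with the support of $s$ in place of $\cA$.

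\begin{theorem}\label{thm:radius}
With probability at least $1-\eta$, the following holds for all $\gamma>0$. One
Newton step returns $\bar u$ from every $u$ with
\[
  \norm{u-\bar u}<\frac{\eta R}{32\kappa\chi}\,
  \min\Bigl\{\gamma L,\frac1{\gamma L}\Bigr\}.
\]
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:margin} and Corollary~\ref{cor:stable}, with
probability at least $1-\eta$ the matrix $\MAA$ is invertible and
$m/L\ge\eta R/(32\kappa\chi)$. Put $\bar z=\bar u+\gamma g$.
Lemma~\ref{lem:critical} gives
\[
  |\bar z_k|-\gamma w_k=|\bar u_k|\ge m/L\quad(k\in\cA),\qquad
  \gamma w_k-|\bar z_k|\ge\gamma m\quad(k\notin\cA).
\]
On the other hand, $z-\bar z=(I-\gamma K^*K)(u-\bar u)$, so
\[
  |z_k-\bar z_k|\le\max\{1,\gamma L\}\norm{u-\bar u}<m\min\{\gamma,1/L\}.
\]
Hence $s=\sgn\bar u$, and \eqref{eq:newton} yields $\bar u$.
\end{proof}

\subsection{Iterated soft-thresholding}

Let $Tu$ be the soft-thresholding of $u+K^*(f-Ku)/L$ with thresholds $w_k/L$.
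Let $F_nu$ be the result of $n$ steps of the accelerated method FISTA with step
size $1/L$, started at $u$. Each such step evaluates $T$ once. We use three
estimates of Beck and Teboulle \cite[Lemma~2.3, Theorems~3.1 and~4.4]{BT}, whose
proofs hold in Hilbert space:
\begin{align}
  \Psi_w(Tu)-\Psi_w(\bar u)
    &\le\tfrac L2\bigl(\norm{u-\bar u}^2-\norm{Tu-\bar u}^2\bigr),
    \label{eq:bt1}\\
  \Psi_w(T^nu)-\Psi_w(\bar u)&\le L\norm{u-\bar u}^2/(2n),\label{eq:bt2}\\
  \Psi_w(F_nu)-\Psi_w(\bar u)&\le2L\norm{u-\bar u}^2/(n+1)^2.\label{eq:bt3}
\end{align}

\begin{proposition}
With probability at least $1-\eta$, the iterates $u^n=T^n0$ satisfy
\[
  \norm{u^n-\bar u}\le3R\Bigl(1+\frac\eta{8\chi}\Bigr)^{-n/2}
  \quad\text{for all }n\ge0 .
\]
\end{proposition}

\begin{proof}
Assume \eqref{eq:growth}. By \eqref{eq:bt1} the error never increases, and
initially it is at most $2R$. For $n\ge\kappa$, \eqref{eq:bt2} and
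\eqref{eq:level} give $\norm{u^n}_1\le4R$. Then \eqref{eq:growth} and
\eqref{eq:bt1} imply
$(1+2\mu/L)\norm{u^n-\bar u}^2\le\norm{u^{n-1}-\bar u}^2$. Thus
\[
  \norm{u^n-\bar u}^2\le4R^2(1+2\mu/L)^{\kappa-n}\quad\text{for all }n.
\]
It remains to note that $2\mu/L=\eta/(8\chi)$ and, by \eqref{eq:Lambda},
$(1+2\mu/L)^\kappa\le e^{1/16}$.
\end{proof}

\subsection{Exact minimization}

Both the growth constant and the Newton radius are now known in advance. We can
therefore prescribe when to restart FISTA and when to take the Newton step.
This is Algorithm~\ref{alg:exact}.

\begin{algorithm}
\caption{Exact solution of \eqref{eq:main} with random weights.}
\label{alg:exact}
\begin{algorithmic}[1]
\STATE Draw the weights once, according to Definition~\ref{def:law}
\FOR{$i=1,2,\dots$}
  \STATE Set $\eta:=4^{-i}$, $n:=\lceil\sqrt{128\chi/\eta}\,\rceil$,
    $J:=\lceil\log_2(128\kappa\chi/\eta)\rceil$ and $u:=0$
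  \STATE Repeat $J$ times: $u:=F_nu$
  \STATE Take one Newton step from $u$ with $\gamma=1/L$, unless its matrix is
    singular
  \STATE Stop if the result satisfies \eqref{eq:kkt}
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:exact}
Almost surely, Algorithm~\ref{alg:exact} stops with the exact minimizer of
$\Psi_w$. The expected number of thresholding steps is at most
$C\sqrt\chi\log\chi$ with an absolute constant $C$. The expected number of
Newton steps is at most $5/3$.
\end{theorem}

\begin{proof}
Consider pass $i$. With probability at least $1-2\eta$, both \eqref{eq:growth}
and the conclusion of Theorem~\ref{thm:radius} hold. Assume this, and let
$\norm{u-\bar u}\le2R$, as is the case for $u=0$. By \eqref{eq:bt3} and
\eqref{eq:Lambda},
\[
  \Psi_w(F_nu)-\Psi_w(\bar u)\le\frac\mu4\norm{u-\bar u}^2
  \le\mu R^2\le2\alpha R .
\]
Now \eqref{eq:level} and \eqref{eq:growth} give
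$\norm{F_nu-\bar u}\le\frac12\norm{u-\bar u}$. After $J$ repetitions the error is
at most $\eta R/(64\kappa\chi)$, so the Newton step returns $\bar u$.

Consequently, pass $i+1$ is reached with probability at most $2\cdot4^{-i}$.
Pass $i$ takes at most one Newton step and, because $\chi\ge2\kappa\ge2$,
$O(2^i\sqrt\chi\,(i+\log\chi))$ thresholding steps. Summation over $i$ proves
all claims.
\end{proof}

\section{Examples and Lower Bounds}\label{sec:examples}

\subsection{Optimality of the law}

For the law \eqref{eq:tuned}, Theorem~\ref{thm:growth} says that
\eqref{eq:growth} fails with probability at most
$32\mu R\log(1+32\kappa)/(\sigma\alpha)$. We show that this order, including the
logarithm, cannot be improved. The reason is that an operator can repeat a
column many times, and then only the smallest of the corresponding weights
matters.

\begin{theorem}\label{thm:lower}
Let $\alpha,L,R,\mu>0$ with $\kappa=LR/\alpha\ge160$, let $0<\sigma\le1$, and put
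$J=\lfloor\log_2(\kappa/80)\rfloor$. Let $w$ have any probability law on
$[\alpha,(1+\sigma)\alpha]^\N$. Then there are $K$ and $f$ as in
Definition~\ref{def:const} such that, with probability at least
\[
  2^{-10}\min\Bigl\{1,\frac{\mu RJ}{\sigma\alpha}\Bigr\},
\]
$\Psi_w$ has a minimizer for which $\MAA$ has an eigenvalue below $2\mu$. In
this event \eqref{eq:growth} fails.
\end{theorem}

\begin{proof}
We substitute $u=Rv$ and divide the functional by $\alpha R$. This reduces the
claim to $\alpha=R=1$, with $\mu R/\alpha$ in place of $\mu$.

For $0\le j\le J$, split $\{1,\dots,2^J\}$ into consecutive blocks of length
$2^j$. Let $e_j$ be the expected smallest weight in a block, averaged over these
blocks. Then $e_0-e_J\le\sigma$, so $e_j-e_{j+1}\le\sigma/J$ for some $j$. If $x$
and $x'$ are the smallest weights in the two halves $S$ and $S'$ of a block of
length $2^{j+1}$, then
\[
  \tfrac12(x+x')-\min\{x,x'\}=\tfrac12|x-x'| .
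\]
Hence there is a block with $\EE|x-x'|\le2\sigma/J$. For this block, with
probability at least $1/2$, the ratio $x'/x$ lies in
$[1-4\sigma/J,\,1+4\sigma/J]\cap[1/2,2]$.

Put $\varepsilon^2=\min\{1,\mu/8\}$ and divide this interval into
$\lceil32\sigma/(J\varepsilon^2)\rceil$ equal pieces. Each has length at most
$\varepsilon^2/4$. Let $r$ be the midpoint of a most likely piece. Then
\begin{equation}\label{eq:window}
  |x'-rx|\le\varepsilon^2/4
\end{equation}
holds with probability at least
$\frac14\min\{1,J\varepsilon^2/(32\sigma)\}\ge2^{-10}\min\{1,\mu J/\sigma\}$.

Take $\cH=\R^2$ and $f=(1,\varepsilon/8)$. Let the $k$th column of $K$ be
$4(1,0)$ for $k\in S$, $4(r,\varepsilon)$ for $k\in S'$, and zero otherwise. Then
$\norm{K}^2\le80\cdot2^J\le\kappa$ and $\Psi_1(0)\le1$, as required. Assume
\eqref{eq:window}. At one index of smallest weight in $S'$ and one in $S$, give
$\bar u$ the values
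\[
  c'=\frac1{32}-\frac{x'-rx}{16\varepsilon^2}
     \in\Bigl[\frac1{64},\frac3{64}\Bigr]
  \qquad\text{and}\qquad
  c=\frac14-\frac x{16}-rc'>0,
\]
respectively, and let $\bar u$ vanish elsewhere. Then
$f-K\bar u=\bigl(x/4,\,(x'-rx)/(4\varepsilon)\bigr)$. Thus $g$ equals $x$ on $S$,
$x'$ on $S'$ and zero elsewhere, and \eqref{eq:kkt} holds. The vector $h$ with
entries $1$ and $-r$ at the same two indices has $\norm{h}>1$ and
$\norm{Kh}^2=16\varepsilon^2\le2\mu$. This gives the small eigenvalue, and
Corollary~\ref{cor:stable}(i) excludes \eqref{eq:growth}.
\end{proof}

\begin{remark}
\begin{enumerate}
\item[(i)] For $\mu=\sigma\alpha/(RJ)$, the theorem gives
$\tr\MAA^{-1}>RJ/(2\sigma\alpha)$ with probability at least $2^{-10}$. Hence
\eqref{eq:intro2} has the optimal order as well.
\item[(ii)] Let $K$ be diagonal with nonincreasing entries $a_j>0$. Put
$f_j=4\alpha/a_j$ for $j\le n$ and $f_j=0$ otherwise. Then
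$\cA=\{1,\dots,n\}$ for all admissible weights, and
$R=8\alpha\sum_{j\le n}a_j^{-2}$ is allowed. For the law \eqref{eq:tuned}, the
first bound in Corollary~\ref{cor:size} is thus attained up to the factor
$32\log(1+32\kappa)/\sigma$.
\end{enumerate}
\end{remark}

\subsection{Constant weights}\label{sec:constant}

Let all weights equal $\alpha=1$. For $n\ge2$, $0<\varepsilon\le1$ and $u\in\R^n$,
put
\[
  Ku=\Bigl(n^{-1/2}\sum_ku_k,\ \varepsilon u\Bigr),\qquad f=(2\sqrt n,\,0).
\]
We may take $L=2$ and $R=2n$ for every $\varepsilon$. The minimizer is unique
because $K$ is injective, and nonzero because all entries of $K^*f$ equal $2$.
By symmetry, all $n$ indices are active. Yet $a_2=\varepsilon$, and the smallest
eigenvalue of $\MAA$ is $\varepsilon^2$. Letting $\varepsilon\to0$ shows that
Theorems~\ref{thm:growth} and~\ref{thm:trace} and Corollary~\ref{cor:size} have
no analogue for constant weights. The example is also the elastic net for an
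operator of rank one, so a quadratic penalty does not give small supports.

\subsection{Constant weights and noisy data}

The previous example relies on symmetric data, and one might hope that noise
has the same effect as random weights. It does not. The following construction,
in the spirit of the deformed cubes of Klee and Minty \cite{KM}, makes the
minimizer follow an orbit of a tent map.

\begin{proposition}\label{prop:tent}
Let $n\in\N$ and $0<\varepsilon<1$. Let all weights equal $\alpha=1$, and let $f$
be uniformly distributed on $[-11,-9]^n\times[13,15]^n$. There is a matrix
$K\in\R^{2n\times3n}$ such that Definition~\ref{def:const} holds with $L=18$ and
$R=173n$, and such that with probability at least $1-\varepsilon$ the minimizer
is unique and
\[
  \norm{\MAA^{-1}}\ge(9/4)^{n-1}.
\]
\end{proposition}

\begin{proof}
Write $u=(x_j^+,x_j^-,y_j)_{j\le n}$, and put $x_0^\pm=0$ and
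$\varepsilon_j=\varepsilon4^{-j}$. Define
\[
  (Ku)_j=x_j^+-x_j^--\tfrac32(x_{j-1}^++x_{j-1}^-),\qquad
  (Ku)_{n+j}=(1-\varepsilon_j)(x_j^++x_j^-)+y_j .
\]
The absolute row sums are at most $5$ and the absolute column sums at most
$7/2$, so $\norm{K}^2\le18$. Moreover, $\Psi_1(0)\le173n$.

For $s\in\{\pm1\}^n$, define $\pi(s)\in\R^n$ by $\pi_{n+1}=0$ and
$\pi_j=s_j(\varepsilon_j+\frac32\pi_{j+1})$. Downward induction gives
$0<s_j\pi_j\le2\varepsilon_j$. Put $p=(\pi(s),1,\dots,1)\in\R^{2n}$. The entry of
$K^*p$ at $y_j$ is $1$, and its entry at $x_j^\pm$ is $1\pm\pi_j-s_j\pi_j$. So
$K^*p$ equals $1$ on the set $\cA$ formed by all $y_j$ and all $x_j^{s_j}$, and
it lies in $(0,1)$ elsewhere.

Let $V=\prod_j[-11+2\varepsilon_j,\,-9-2\varepsilon_j]$. For $v\in V$, define
\[
  x_0=0,\qquad x_j=\tfrac32|x_{j-1}|+v_j .
\]
Then $|x_j|\le11$, and for almost every $v$ none of $x_1,\dots,x_n$ vanishes. Let
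$V_s$ be the set of $v$ for which their signs are $s$. Suppose that $v\in V_s$
and $f=(v+\pi(s),f')$ with $f'\in[13,15]^n$. Put
\[
  x_j^\pm=\max\{\pm x_j,0\},\qquad y_j=f_j'-1-(1-\varepsilon_j)|x_j|>0 .
\]
This $u$ has support $\cA$ and satisfies $f-Ku=p$, so it is a minimizer by
\eqref{eq:kkt}. Every minimizer is supported in $\cA$ and has the same image
under $K$. The columns in $\cA$ form an invertible triangular matrix $K_\cA$, so
the minimizer is unique. The first column of $K_\cA^{-1}$ has an entry of modulus
$(3/2)^{n-1}$ at $x_n^{s_n}$. Hence
$\norm{\MAA^{-1}}=\norm{K_\cA^{-1}}^2\ge(9/4)^{n-1}$.

The sets $V_s+\pi(s)$ lie in $[-11,-9]^n$. They are disjoint, because the
minimizer determines $s$. Their total volume is that of $V$, which is
$2^n\prod_j(1-2\varepsilon_j)\ge2^n(1-\varepsilon)$.
\end{proof}

Here $\kappa$ is proportional to $n$. For the same operator and data, the
weights \eqref{eq:tuned} give $\EE\norm{\MAA^{-1}}=O(n\log(n+1)/\sigma)$.

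\section{Conclusion}

With weights drawn from the law \eqref{eq:tuned}, the $\ell^1$ penalty gives
every bounded operator a condition number of order $\kappa\log\kappa/\sigma$ at
any fixed level of confidence. In its dependence on $\alpha$, this is within a
logarithm of quadratic Tikhonov regularization, and no choice of weights in the
same range has a better worst-case order. It yields a priori bounds for the
stability of the minimizer, the size and condition of the final Newton system,
the Newton radius and the cost of exact minimization.

These results concern the functional with perturbed weights, and the
exceptional set of weights depends on the data. They do not assert that the
undamped Newton iteration converges from every starting point, and they do not
bound the systems which it meets far from the solution. Whether the number of
steps in Theorem~\ref{thm:exact} is optimal remains open.

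\section*{Appendix}

\paragraph{The regularizing property.}
For weights in $[\alpha,(1+\sigma)\alpha]$ we have
$\Psi_\alpha\le\Psi_w\le(1+\sigma)\Psi_\alpha$, so
$\Psi_\alpha(\bar u)\le(1+\sigma)\min\Psi_\alpha$. The usual convergence argument
\cite{DDD} also applies to every realization of the weights, even though their
law changes with $\alpha$. Let $K$ be injective, $u^\dagger\in\ell^1$ and
$\norm{Ku^\dagger-f}\le\delta$, and let $\alpha\to0$ and $\delta^2/\alpha\to0$. The
inequality $\Psi_w(\bar u)\le\Psi_w(u^\dagger)$ shows that $\bar u$ stays bounded
and that $K\bar u\to Ku^\dagger$. Hence $\bar u\to u^\dagger$ weakly in $\ell^2$,
and so coordinatewise. The same inequality then gives, for each $N$,
\[
  \sum_{k>N}|\bar u_k|\le2\sum_{k>N}|u_k^\dagger|+o(1).
\]
Therefore $\bar u\to u^\dagger$ in $\ell^1$.

\paragraph{Nonconstant base weights.}
Consider the weights $\omega_kw_k$ with fixed $\omega_k\ge1$ and random $w_k$, and
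let $\alpha R$ bound the minimal value for the weights $\alpha\omega_k$. The
substitution $v_k=\omega_ku_k$ leads back to our setting and does not increase
the operator norm. Returning from $v$ to $u$ increases neither distances nor the
diagonal entries of the inverse active matrix. Thus Theorems~\ref{thm:growth}
and~\ref{thm:trace} remain valid, with the ball $\sum_k\omega_k|u_k|\le4R$ in
\eqref{eq:growth}.

\end{document}
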